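# On the coefficient size of polynomial threshold functions of unrestricted length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that some monotone n-variable Boolean functions need a coefficient of magnitude at least $(3/2)^{n/2}/(100n^{5/2})$ in every polynomial threshold function (PTF) representation with integer coefficients over $\{-1,1\}^n$. The degree and the number of monomials are unrestricted. Hence a higher-order neuron with all $2^n$ input lines needs $\Theta(n)$ bits per integer coefficient in the worst case. The proof is non-constructive, and the exact worst-case exponent remains open. We do determine the exponent for two classes. For $1\le k\le n/5$, almost every slice function of level $k$ needs coefficients of size $\binom nk^{1/2}2^{-k}$, up to factors polynomial in $n$. For functions that are constant outside at most $m$ points, with $n^{\omega(1)}\le m\le 2^{o(n)}$, the worst-case size is $m^{1/2\pm o(1)}$. Finally, almost all bent functions are shown to have PTF weight greater than $2^{3n/4}/(8\sqrt n)$.

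## 1. Introduction

A polynomial threshold function (PTF) represents a Boolean function (BF) $f:\{-1,1\}^n\to\{-1,1\}$ as the sign of a polynomial. In neural computation this is a higher-order neuron, whose input lines carry the monomials and whose synapses store the coefficients [1]. The extremal theory of PTFs asks which resources allow such a unit to compute every BF [2, 3]. Oztop [4] proved that $0.75\times2^n$ monomials suffice. Oztop and Asada [5] obtained this length with integer coefficients bounded by a doubly exponential function of $n$. They gave smaller bounds for bent and sparse functions, and left the true size of the coefficients open.

The classical lower bounds on individual coefficients assume a bound on the degree. Examples are those of Håstad [6] for degree one, and of Beigel [7] and Podolskii [8] for higher degrees. When every monomial is available, the two usual methods fail. Linear programming duality for real coefficients fails because the interpolating polynomial of $f$ takes the values $\pm1$ and has all its coefficients in $[-1,1]$. Direct counting fails because there are more polynomials with coefficients in $\{-1,0,1\}$ than there are BFs. So one might expect that additional input lines can always make up for low precision.

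In this report we show that they cannot. Some monotone functions need exponentially large integer coefficients, whichever monomials are used. We know of no superpolynomial lower bound of this kind in the published literature.

The obstruction is arithmetic. Our functions agree with a linear threshold function outside one level of the cube. If a PTF for such a function has small coefficients, there are few possibilities for its values outside that level. These values determine the values on the level modulo a large power of two. Most values on the level are small enough to be recovered from their residues. Thus only a few sign patterns can be approximately realized on the level, and a suitable random pattern is far from all of them.

## 2. Basic definitions and results

Polynomials are multilinear, and products are reduced by $x_i^2=1$. We identify a real function on the cube with its interpolating polynomial. Logarithms are to base 2. Table 1 collects the notation.

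*Table 1. Notation.*

| Symbol | Meaning |
|---|---|
| $\chi_S$ | The monomial $\prod_{i\in S}x_i$ |
| $\mathbb E u$ | The average of $u$ over $\{-1,1\}^n$ |
| $\hat u(S)$ | The coefficient of $\chi_S$ in $u$, equal to $\mathbb E[u\chi_S]$ |
| $\mathrm{ht}(u)$ | The height $\max_S\lvert\hat u(S)\rvert$ |
| $\mathrm{wt}(u)$ | The weight $\sum_S\lvert\hat u(S)\rvert$ |
| $X$ | The set of coordinates at which $x$ equals $-1$ |
| $Z$ | The level $\{x:\lvert X\rvert=k\}$, with $k$ clear from the text |
| $z$ | The size $\binom nk$ of $Z$ |
| $R$ | The ratio $\binom nk2^{-k}$ |
| $\ell$ | The polynomial $x_1+\dots+x_n-(n-2k)=2(k-\lvert X\rvert)$ |

*Definition* (Sign representation). A polynomial $p$ *sign-represents* $f$ if $f(x)p(x)>0$ for all $x$. It is an *integer polynomial* if all its coefficients are integers. Its *length* is its number of non-zero coefficients.

*Definition* (Slice function [9]). A *slice function of level $k$* equals $\mathrm{sgn}\,\ell$ outside $Z$ and takes arbitrary values $\pm1$ on $Z$. Every slice function is monotone.

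Note that $\mathrm{ht}(\ell)\le n$ and $\mathrm{wt}(\ell)\le2n$.

**Lemma 1.** *Every real function $u$ of $n$ variables satisfies $\mathrm{wt}(u)\le\big(\sum_xu(x)^2\big)^{1/2}$.*

*Proof.* By Cauchy–Schwarz and Parseval, $\mathrm{wt}(u)^2\le2^n\sum_S\hat u(S)^2=\sum_xu(x)^2$. □

The next inequality is a form of the spectral argument of Bruck [10].

**Lemma 2.** *If $p$ sign-represents $f$ and $fu\ge0$ everywhere, then*

$$\mathbb E|pu|\le\min\{\mathrm{ht}(p)\,\mathrm{wt}(u),\ \mathrm{wt}(p)\,\mathrm{ht}(u)\}.$$

*Proof.* Since $pu\ge0$, we have $\mathbb E|pu|=\mathbb E[pu]=\sum_S\hat p(S)\hat u(S)$. □

We quote two tail bounds without proof [11].

**Lemma 3** *(Hoeffding, Bernstein). Let $Y$ be a sum of independent random variables $Y_i$ of mean zero, and let $s>0$.*

i. *If $Y_i$ lies in an interval of length $c_i$, then $\Pr[Y\ge s]\le\exp(-2s^2/\sum_ic_i^2)$.*

ii. *If $|Y_i|\le1$ and $Y$ has variance at most $v$, then $\Pr[Y\ge s]\le\exp(-s^2/(2v+2s/3))$.*

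*Corollary.* Fix $2^n$ real vectors of the same dimension, each of Euclidean norm at most $\sigma$. With probability at least $1-2^{n+1}e^{-2n}$, a uniformly random sign vector has inner product at most $2\sigma\sqrt n$ in magnitude with all of them. This probability is positive, and is at least $1-2^{-n}$ for $n\ge2$.

*Proof.* Apply part (i) to both tails and take a union bound. □

## 3. Contributions

*Definition* (PTF height, $\mathcal M_f$). The PTF height of $f$ is the minimum of $\mathrm{ht}(p)$ over all integer polynomials $p$ that sign-represent $f$.

*Definition* (PTF weight, $\mathcal W_f$). The PTF weight of $f$ is the minimum of $\mathrm{wt}(p)$ over the same polynomials.

Neither definition restricts degree or length. Our lower bounds therefore apply in particular to the short PTFs of [5]. Our upper bounds make no claim about length. The contributions are as follows (Table 2).

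- An exponential lower bound on the worst-case PTF height. This is the main result.
- Matching upper and lower bounds, up to polynomial factors, for families of random slice functions.
- A lower bound on the PTF weight of almost all bent functions.
- The exact height exponent of sparse functions in the range stated below.

*Table 2. Summary of the results.*

| Measure | Function class | Bound | Source |
|---|---|---|---|
| $\mathcal M_f$ | All BFs | $\le1+\sqrt{n2^n}$ | Theorem 1 (standard rounding) |
| $\mathcal M_f$ | Some monotone BF | $\ge(3/2)^{n/2}/(100n^{5/2})$ | Theorem 2 |
| $\mathcal M_f$ | Almost all slice functions of level $1\le k\le n/5$ | $n^{\pm O(1)}\binom nk^{1/2}2^{-k}$ | Theorem 3, corollary |
| $\mathcal W_f$ | Almost all bent functions | $>2^{3n/4}/(8\sqrt n)$ | Theorem 4 |
| $\max\mathcal M_f$ | $m$-sparse BFs, $n^{\omega(1)}\le m\le2^{o(n)}$ | $m^{1/2\pm o(1)}$ | Theorem 5 |

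The lower bounds rest on two facts about integer polynomials. The first is proved by Maurey's sampling method [12], which Bruck and Smolensky [13] applied to PTFs. They sample monomials, whereas we sample points of the cube.

**Lemma 4.** *Let $n\ge22$ and $L\ge1$. At most $2^{8n^2L^2}$ integer polynomials $q$ satisfy $\mathbb E|q|\le L$.*

*Proof.* Given $q$, draw a pair $(\xi,x)$ as follows. For each point $x$, draw $(\mathrm{sgn}\,q(x),x)$ with probability $|q(x)|/(2^nL)$. With the remaining probability, take $\xi=0$ and a fixed point $x$. The expectation of $\xi\chi_S(x)$ is $\hat q(S)/L$.

Take $K=\lceil6(n+1)L^2\rceil$ independent pairs $(\xi_j,x^{(j)})$. By Lemma 3(i), the inequality

$$\Big|\hat q(S)-\frac LK\sum_{j=1}^K\xi_j\chi_S(x^{(j)})\Big|<\frac12 \qquad \text{Eq. 1}$$

fails for some $S$ with probability at most $2^{n+1}e^{-K/(8L^2)}<1$. So some sequence of pairs satisfies Eq. 1 for all $S$. Since the coefficients are integers, this sequence determines $q$. The number of sequences is at most

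$$2^{(n+2)K}\le2^{7(n+1)(n+2)L^2}\le2^{8n^2L^2}.\qquad\square$$

The second fact is a divisibility property. It is familiar from the Barnes–Wall lattices and their relation to Reed–Muller codes [14].

**Lemma 5.** *If an integer polynomial $d$ vanishes outside $Z$, then $2^{n-k}$ divides $d(x)$ for every $x\in Z$.*

*Proof.* Fix $x\in Z$ and set the $k$ variables in $X$ to $-1$. The result is an integer polynomial in $n-k$ variables. The sum of its values is $2^{n-k}$ times its constant term. Every point of this subcube other than $x$ has more than $k$ coordinates equal to $-1$. Hence the sum equals $d(x)$. □

## 4. PTF representation with height at most $1+\sqrt{n2^n}$

We first record what random rounding gives. The argument is standard (compare [13]), and we need it to assess the lower bounds.

**Theorem 1.** *Every n-variable BF satisfies*

$$\mathcal M_f\le1+\mathrm{ht}(f)\cdot\min\{\sqrt{n2^n},\ 4n\,\mathrm{wt}(f)\}. \qquad \text{Eq. 2}$$

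**Lemma 6.** *Let $u$ be a real function with $\mathrm{wt}(u)\le A$, where $A\ge1$. Let $\lambda\ge\min\{\sqrt{n2^n},4nA\}$. Then some integer polynomial $G$ satisfies $|G-\lambda u|<\lambda$ everywhere and $\mathrm{ht}(G)\le1+\lambda\,\mathrm{ht}(u)$.*

*Proof.* Round each $\lambda\hat u(S)$ independently to an adjacent integer, preserving its expectation. At a fixed point, $G-\lambda u$ is a sum of $2^n$ independent variables of mean zero, each in an interval of length one. Rounding a number $a$ has variance at most $|a|$, so the total variance is at most $\lambda A$.

By Lemma 3, the error has magnitude at least $\lambda$ with probability at most $2e^{-2n}$ if $\lambda\ge\sqrt{n2^n}$. If $\lambda\ge4nA$, this probability is at most $2e^{-3\lambda/(8A)}\le2e^{-3n/2}$. Both bounds are less than $2^{-n}$, so some rounding works at every point. □

***Proof of Theorem 1.*** Apply Lemma 6 with $u=f$ and $A=\mathrm{wt}(f)\ge1$. The resulting $G$ has the sign of $f$. □

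***Corollary to Theorem 1.*** Every BF has $\mathcal M_f\le1+\sqrt{n2^n}$, and almost all BFs have $\mathcal M_f\le2n+1$.

*Proof.* We always have $\mathrm{ht}(f)\le1$. By the corollary to Lemma 3, almost all BFs have $\mathrm{ht}(f)\le2\sqrt{n/2^n}$. □

Thus a uniformly random function cannot provide an exponential lower bound.

## 5. Height lower bound on PTFs of any length

**Theorem 2.** *For every $n$ there is a monotone n-variable BF with*

$$\mathcal M_f\ge\frac{(3/2)^{n/2}}{100\,n^{5/2}}. \qquad \text{Eq. 3}$$

We use a slice function with a controlled amount of randomness. It must have enough random bits to defeat the count in Lemma 4. It must also have few enough that Lemma 2 keeps the values of a PTF small. The following definition supplies this control. Throughout, $1\le k<n$.

*Definition* (Admissible partition). Consider a partition of $Z$ into $t$ parts $B_1,\dots,B_t$, some of which may be empty. A *labelling* is a map $\varphi:Z\to\{-1,1\}$ that is constant on each part. A *random labelling* gives the parts independent uniform signs. The partition is *admissible* if

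a. $\sum_b|B_b|^2\le8z^2/t$, and

b. every labelling extends to a function $u$ on the cube with $|u|\le1$ and $\mathrm{wt}(u)\le\sqrt t$.

**Lemma 7.** *The partition into singletons is admissible, with $t=z$. Now let $t=2^r\le z$, and choose subsets $S_1,\dots,S_r$ of $\{1,\dots,n\}$ independently and uniformly. With probability at least $3/4$, the partition of $Z$ by the values of $(\chi_{S_1},\dots,\chi_{S_r})$ is admissible.*

*Proof.* For singletons, (a) is immediate. For (b), extend the labelling by zero and use Lemma 1.

In the random partition, two distinct points share a part with probability $1/t$. The expectation of $\sum_b|B_b|^2$ is therefore at most $z+z^2/t\le2z^2/t$. Markov's inequality gives (a) with probability at least $3/4$.

Every labelling is the restriction of $u=\Phi(\chi_{S_1},\dots,\chi_{S_r})$ for some $r$-variable BF $\Phi$. Lemma 1 gives $\mathrm{wt}(\Phi)\le\sqrt t$. Substituting monomials for variables cannot increase the weight, so (b) holds. □

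Let $g$ be an integer polynomial that vanishes on $Z$ and satisfies $|g|\ge2$ elsewhere. We will use $g=\ell$ and $g=\ell^2$. Write $f_{g,\varphi}$ for the BF that equals $\varphi$ on $Z$ and $\mathrm{sgn}\,g$ outside $Z$.

**Lemma 8.** *Let $n\ge22$, and let $g$ be as above with $\mathrm{wt}(g)\le W$. Let $\varphi$ be a random labelling of an admissible partition with $t$ parts. With probability at least $1-2^{-t/128}$, the function $f=f_{g,\varphi}$ satisfies*

$$\mathcal M_f>M,\qquad\text{where }M=\min\Big\{\frac{\sqrt t}{32nW},\ \frac{R}{8(W+\sqrt t)}\Big\}. \qquad \text{Eq. 4}$$

*Proof.* Every BF has PTF height at least 1, so assume $M\ge1$.

i. *A short list of sign patterns.* Let $\mathcal Q$ be the set of products $q=gp$ such that $p$ is an integer polynomial and $\mathbb E|q|\le WM$. These products are integer polynomials, so Lemma 4 gives

$$|\mathcal Q|\le2^{8n^2W^2M^2}\le2^{t/128}. \qquad \text{Eq. 5}$$

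If $gp=gp'$, then $p-p'$ vanishes outside $Z$. By Lemma 5, the residue of $p(x)$ modulo $2^{n-k}$ at $x\in Z$ therefore depends only on $q$ and $x$. Let $\rho_q(x)$ be its representative in $(-2^{n-k-1},2^{n-k-1}]$, and put

$$h_q(x)=\mathrm{sgn}\,\rho_q(x)\in\{-1,0,1\}.$$

The list $\{h_q:q\in\mathcal Q\}$ does not depend on $\varphi$.

ii. *Small height places $\varphi$ near the list.* Suppose an integer polynomial $p$ with $\mathrm{ht}(p)\le M$ sign-represents $f$. Since $fg\ge0$, Lemma 2 shows that $q=gp$ belongs to $\mathcal Q$.

Let $u$ extend $\varphi$ as in (b). Then $f\cdot(g+u)\ge1$ everywhere. On $Z$ this holds because $g=0$ and $u=f$. Outside $Z$ it holds because $fg\ge2$ and $|u|\le1$. A second use of Lemma 2 gives

$$\mathbb E|p|\le\mathbb E|p(g+u)|\le M(W+\sqrt t)\le R/8. \qquad \text{Eq. 6}$$

Hence at most $2^{k+1}R/8=z/4$ points satisfy $|p(x)|\ge2^{n-k-1}$. At every other point of $Z$ we have $p(x)=\rho_q(x)$, and so $\varphi(x)=h_q(x)$. It follows that

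$$\sum_{x\in Z}\varphi(x)h_q(x)\ge\frac{3z}4-\frac z4=\frac z2. \qquad \text{Eq. 7}$$

iii. *A random labelling is far from the list.* Fix $q\in\mathcal Q$. The left side of Eq. 7 has the form $\sum_b\varphi_bc_b$, where the $\varphi_b$ are independent uniform signs and $|c_b|\le|B_b|$. By Lemma 3(i) and property (a), Eq. 7 holds with probability at most

$$\exp\Big(-\frac{z^2}{8\sum_b|B_b|^2}\Big)\le e^{-t/64}.$$

By Eq. 5, it holds for some $q\in\mathcal Q$ with probability at most $2^{t/128}e^{-t/64}\le2^{-t/128}$. □

*Corollary.* Let $n$, $g$ and $W$ be as in Lemma 8, and suppose $R\ge1$. Then some $\varphi:Z\to\{-1,1\}$ gives $f_{g,\varphi}$ PTF height greater than $\sqrt R/(46nW)$.

*Proof.* Take a power of two $t$ with $R/2<t\le R$, and an admissible partition from Lemma 7. The first term in Eq. 4 exceeds $\sqrt R/(46nW)$. Since $W+\sqrt t\le2W\sqrt R$, the second term is at least $\sqrt R/(16W)$. The event in Lemma 8 has positive probability. □

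***Proof of Theorem 2.*** For $n<22$ the right side of Eq. 3 is less than 1. For $n\ge22$, take $k=\lfloor(n+1)/3\rfloor$. This index maximizes the terms of

$$\sum_{j=0}^n\binom nj2^{-j}=(3/2)^n,$$

so $R\ge(3/2)^n/(n+1)\ge1$. Apply the last corollary with $g=\ell$ and $W=2n$. It gives a slice function with

$$\mathcal M_f>\frac{(3/2)^{n/2}}{92n^2\sqrt{n+1}}\ge\frac{(3/2)^{n/2}}{100n^{5/2}}.\qquad\square$$

Allowing a few exceptional coefficients, such as a large threshold, does not remove the obstruction.

***Corollary to Theorem 2.*** For all sufficiently large $n$, there is an n-variable BF for which every integer PTF has at least $2^{\lfloor n/9\rfloor}$ coefficients of magnitude greater than $2^{n/9}$.

*Proof.* Put $s=\lfloor n/9\rfloor$, and take $f$ from Theorem 2 on $n-2s$ variables. For $y,v\in\{-1,1\}^s$, define $F(x,y,v)=f(x)\chi_Y(v)$, where $Y=\{i:y_i=-1\}$. Let

$$p=\sum_T\chi_T(v)p_T(x,y)$$

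be an integer PTF for $F$. For fixed $y$, averaging $p\,\chi_Y(v)$ over $v$ shows that $p_Y(\cdot,y)$ sign-represents $f$. Each of its coefficients is a signed sum of $2^s$ coefficients of $p_Y$. Thus each of the $2^s$ polynomials $p_Y$ has height at least $2^{-s}\mathcal M_f$. The claim follows from $\frac7{18}\log\frac32-\frac19>\frac19$. □

## 6. PTF height of random slice functions

The bound in Eq. 4 first increases with $t$ and then decreases. We now show that the actual height behaves in the same way. Put

$$V=\sum_{j\le k}\binom nj4^{-j}.$$

**Theorem 3.** *Let $n\ge22$ and $1\le k\le(n+1)/3$. Let $t$ be either $z$ or a power of two less than $z$. There is an admissible partition with $t$ parts, the singleton partition if $t=z$, with the following property. For a random labelling $\varphi$, the slice function $f=f_{\ell,\varphi}$ satisfies*

$$\frac1{64n^2}\min\Big\{\sqrt t,\frac R{\sqrt t}\Big\}\le\mathcal M_f\le Cn^2\min\Big\{\sqrt t,\ \frac R{\sqrt t}+\sqrt V\Big\} \qquad \text{Eq. 8}$$

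*with probability at least $1-2^{-t/128}-2^{-n}$. Here $C$ is an absolute constant.*

For the upper bound we need a converse to Lemma 5, which constructs integer polynomials supported on $Z$. For $a:Z\to\mathbb Z$, let $d_a$ equal $2^{n-k}a$ on $Z$ and zero elsewhere. Its coefficients are

$$\hat d_a(S)=2^{-k}\sum_{x\in Z}a(x)\chi_S(x). \qquad \text{Eq. 9}$$

**Lemma 9.** *Let $1\le k\le(n+1)/3$. There are positive integers $\mu(x)$, $x\in Z$, with*

$$2^{-k}\sum_x\mu(x)\le(k+1)R,\qquad4^{-k}\sum_x\mu(x)^2\le\tfrac43V, \qquad \text{Eq. 10}$$

*such that the following holds. For every $\varphi:Z\to\{-1,1\}$, some integer polynomial $d$ vanishes outside $Z$, has sign $\varphi$ on $Z$, and satisfies $\mathrm{ht}(d-d_{\mu\varphi})\le2k\sqrt{nV}$.*

*Proof.*

i. *The congruences.* Consider the homomorphism

$$\psi:\mathbb Z^Z\to\Gamma=\bigoplus_{|T|<k}\mathbb Z/2^{k-|T|}\mathbb Z,\qquad\psi(a)_T=\sum_{x\in Z:\ X\supseteq T}a(x).$$

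Since $\chi_S(x)=\sum_{T\subseteq S\cap X}(-2)^{|T|}$, Eq. 9 shows that $d_a$ is an integer polynomial whenever $\psi(a)=0$.

Let $\Lambda$ be the image of $\psi$, and let $e_x$ denote the unit vector at $x$. For $0\le i<k$, the group $2^i\Gamma$ can be generated by

$$D_i=\sum_{j\le k-1-i}\binom nj$$

elements. The same is then true of its subgroup $2^i\Lambda$. So the $\mathbb F_2$-vector space $2^i\Lambda/2^{i+1}\Lambda$ has dimension at most $D_i$. It is spanned by the classes of $2^i\psi(e_x)$ for $x\in Z$. Choose $I_i\subseteq Z$ indexing a basis, so that $|I_i|\le D_i$.

ii. *The magnitudes.* Put $\mu(x)=1+\sum_{i:\,x\in I_i}2^i$. If $i$ is the largest index with $x\in I_i$, then $\mu(x)\le2^{i+1}$. Exchanging the order of summation gives

$$\sum_x\mu(x)\le z+\sum_i2^iD_i\le\sum_{j\le k}\binom nj2^{k-j},$$

$$\sum_x\mu(x)^2\le z+\sum_i4^{i+1}D_i\le\frac43\sum_{j\le k}\binom nj4^{k-j}.$$

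The terms $\binom nj2^{-j}$ are non-decreasing for $j\le k$, so Eq. 10 follows.

iii. *The correction.* Start with $a_0=\mu\varphi$, and suppose inductively that $\psi(a_i)\in2^i\Lambda$. There is a set $J_i\subseteq I_i$ with

$$\psi(a_i)\equiv\sum_{x\in J_i}2^i\psi(e_x)\pmod{2^{i+1}\Lambda}.$$

For any signs $\varepsilon_x$, the vector $a_{i+1}=a_i+2^i\sum_{x\in J_i}\varepsilon_xe_x$ satisfies $\psi(a_{i+1})\in2^{i+1}\Lambda$. By Eq. 9 and the corollary to Lemma 3, we can choose the signs so that

$$\mathrm{ht}(d_{a_{i+1}}-d_{a_i})\le2^{i-k}\cdot2\sqrt{nD_i}\le2\sqrt{nV}.$$

Since $2^k\Gamma=0$, the polynomial $d=d_{a_k}$ has integer coefficients. Finally, $|a_k(x)-a_0(x)|\le\mu(x)-1$, so $d$ has sign $\varphi$ on $Z$. □

***Proof of Theorem 3.*** Take $\mu$ from Lemma 9, and write $\mu(B)=\sum_{x\in B}\mu(x)$. We choose an admissible partition that also satisfies

$$\sum_b\mu(B_b)^2\le4\Big(\sum_x\mu(x)^2+\frac{\mu(Z)^2}t\Big). \qquad \text{Eq. 11}$$

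Singletons satisfy Eq. 11. For the random partition of Lemma 7, the expression in parentheses bounds the expectation of the left side. So Eq. 11 holds with probability at least $3/4$, and some admissible partition satisfies it.

The lower bound in Eq. 8 follows from Lemma 8 with $W=2n$. For the upper bound we give two representations.

i. *By rounding.* Let $u$ extend $\varphi$ as in (b), and put $\lambda=\lceil4n\sqrt t\rceil$. Lemma 6 gives an integer polynomial $G$ with sign $\varphi$ on $Z$, with $|G|<2\lambda$ everywhere, and with $\mathrm{ht}(G)\le\lambda+1$. Thus $\lambda\ell+G$ sign-represents $f$ and has height $O(n^2\sqrt t)$.

ii. *By a polynomial supported on $Z$.* With $d$ from Lemma 9, the polynomial $\ell+d$ sign-represents $f$. Each coefficient of $d_{\mu\varphi}$ has the form $\sum_b\varphi_bc_b$ with $|c_b|\le2^{-k}\mu(B_b)$. By Eqs. 10 and 11,

$$\sum_bc_b^2\le\sigma^2,\qquad\text{where }\sigma^2=\frac{16}3V+\frac{4(k+1)^2R^2}t.$$

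The corollary to Lemma 3 gives $\mathrm{ht}(d_{\mu\varphi})\le2\sigma\sqrt n$ with probability at least $1-2^{-n}$. On this event,

$$\mathrm{ht}(\ell+d)\le n+2\sigma\sqrt n+2k\sqrt{nV}=O\big(n^{3/2}(R/\sqrt t+\sqrt V)\big).\qquad\square$$

***Corollary to Theorem 3.*** The following hold with probability tending to 1 as $n\to\infty$.

i. A uniformly random slice function of level $1\le k\le n/5$ has PTF height $n^{\pm O(1)}\binom nk^{1/2}2^{-k}$.

ii. Let $k=\lfloor(n+1)/3\rfloor$, and let $t$ be a power of two with $n\le t\le(9/5)^n$. The random function of Theorem 3 has PTF height $n^{\pm O(1)}\min\{\sqrt t,\ (3/2)^n/\sqrt t\}$.

*Proof.* For (i), take $t=z$. The terms defining $V$ are non-decreasing, so $V\le(k+1)R^2/z$. For (ii), we have $t<z$ when $n$ is large, and $V\le(5/4)^n\le(n+1)^2R^2/t$. In both cases the two sides of Eq. 8 differ by a polynomial factor. □

Part (ii) shows that the exponent in Theorem 2 is exact for this family. The height peaks near $t=(3/2)^n$. Beyond that point, within the stated range, more randomness makes the functions easier to represent.

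## 7. Bent functions with small height and large weight

*Definition* (Bent function [15]). For even $n$, a BF is *bent* if all its coefficients equal $\pm2^{-n/2}$.

For a bent function, $2^{n/2}f$ has coefficients $\pm1$. Thus $\mathcal M_f=1$ and $\mathcal W_f\le2^n$. Bruck's bound [10] gives $\mathcal W_f\ge2^{n/2}$. Lemma 4 improves this exponent for almost all bent functions.

**Theorem 4.** *For even $n\ge22$, all but a fraction $2^{-n2^{n/2}/8}$ of the n-variable bent functions satisfy*

$$\mathcal W_f>\frac{2^{3n/4}}{8\sqrt n}. \qquad \text{Eq. 12}$$

*Proof.* Put $L=2^{n/4}/(8\sqrt n)\ge1$. Suppose a bent function $f$ violates Eq. 12. By Lemma 2 with $u=f$, it has an integer PTF $p$ with $\mathbb E|p|\le L$. By Lemma 4, at most $2^{n2^{n/2}/8}$ functions have such a representation.

On the other hand, each permutation $\pi$ of $\mathbb F_2^{n/2}$ gives a different bent function $(a,b)\mapsto(-1)^{a\cdot\pi(b)}$ [16]. So there are at least $(2^{n/2})!\ge2^{n2^{n/2}/4}$ bent functions. □

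## 8. PTF height of sparse Boolean functions

*Definition* (Sparse function). A BF is *$m$-sparse* if it takes one of its two values on at most $m$ points.

The coefficient bound of [5] for short representations of these functions is $2^{n+O(m\log m)}$. At unrestricted length, we determine the exponent of $m$ whenever $m$ is superpolynomial and subexponential in $n$.

**Theorem 5.** *For $m\ge1$, every $m$-sparse BF has $\mathcal M_f\le13n\sqrt m$. If $m=m(n)$ satisfies $\log m/\log n\to\infty$ and $(\log m)/n\to0$, then some $m$-sparse BF has $\mathcal M_f\ge m^{1/2-o(1)}$.*

*Proof.* Write $f=\pm(1-2u)$, where $u$ is the indicator of at most $m$ points. Lemma 1 gives $\mathrm{wt}(f)\le1+2\sqrt m$, and the upper bound follows from Theorem 1.

For the lower bound, let $k\le n/2$ be largest with $z=\binom nk\le m$. Since $(n/k)^k\le z\le m$, we have $R\ge1$ and $k\le\log m=o(n)$. The same inequality gives

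$$2^k\le m^{1/\log(n/k)}=m^{o(1)}.$$

By the maximality of $k$, we also have $z>m/n$ for large $n$. Hence $R=m^{1-o(1)}$.

Apply the corollary to Lemma 8 with $g=\ell^2$ and $W=4n^2$. The resulting function equals 1 outside $Z$, so it is $m$-sparse. Its PTF height exceeds $\sqrt R/(184n^3)=m^{1/2-o(1)}$. □

## 9. Conclusion

Large integer coefficients are unavoidable in PTF representations, even when degree and length are free. Theorems 1 and 2 give

$$\tfrac n2\log\tfrac32-O(\log n)\ \le\ \max_f\log\mathcal M_f\ \le\ \tfrac n2+O(\log n),$$

where $\frac12\log\frac32=0.292\ldots$ The worst case therefore needs $\Theta(n)$ bits per coefficient, while a typical function needs only $O(\log n)$. The exponent is exact for the slice families in the corollary to Theorem 3, and for sparse functions in the range of Theorem 5.

We have not determined the worst-case exponent over all BFs, and our hard functions are obtained by a probabilistic argument. Finding that exponent, and constructing an explicit function of exponential PTF height, are left open.

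## 10. References

[1] Giles CL, Maxwell T. Learning, invariance, and generalization in high-order neural networks. Applied Optics. 1987;26:4972-8.

[2] Saks M. Slicing the hypercube. In: Surveys in Combinatorics 1993. Cambridge University Press; 1993. p. 211-55.

[3] O'Donnell R, Servedio RA. Extremal properties of polynomial threshold functions. Journal of Computer and System Sciences. 2008;74:298-312.

[4] Oztop E. An upper bound on the minimum number of monomials required to separate dichotomies of $\{-1,1\}^n$. Neural Computation. 2006;18:3119-38.

[5] Oztop E, Asada M. On the weight and density bounds of polynomial threshold functions. arXiv:2007.02509; 2020.

[6] Håstad J. On the size of weights for threshold gates. SIAM Journal on Discrete Mathematics. 1994;7:484-92.

[7] Beigel R. Perceptrons, PP, and the polynomial hierarchy. Computational Complexity. 1994;4:339-49.

[8] Podolskii VV. Perceptrons of large weight. Problems of Information Transmission. 2009;45:46-53.

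[9] Wegener I. The Complexity of Boolean Functions. Wiley-Teubner; 1987.

[10] Bruck J. Harmonic analysis of polynomial threshold functions. SIAM Journal on Discrete Mathematics. 1990;3:168-77.

[11] Boucheron S, Lugosi G, Massart P. Concentration Inequalities. Oxford University Press; 2013. Chapter 2.

[12] Pisier G. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980-1981, Exposé V. École Polytechnique; 1981.

[13] Bruck J, Smolensky R. Polynomial threshold functions, $AC^0$ functions, and spectral norms. SIAM Journal on Computing. 1992;21:33-42.

[14] Forney GD. Coset codes II: Binary lattices and related codes. IEEE Transactions on Information Theory. 1988;34:1152-87.

[15] Rothaus OS. On "bent" functions. Journal of Combinatorial Theory, Series A. 1976;20:300-5.

[16] McFarland RL. A family of difference sets in non-cyclic groups. Journal of Combinatorial Theory, Series A. 1973;15:1-10.
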